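# A short proof of weak denseness for quantized variable length Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bühlmann showed that every stationary process with values in ℝ^d is a limit, in the sense of finite-dimensional distributions, of stationary ergodic quantized variable length Markov chains (QVLMCs). We give a short proof based on one explicit chain, which follows a permutation of finitely many points and occasionally restarts from its invariant distribution.

All powers of the transition matrix are available in closed form, and convergence follows from a union bound over three events. The argument also shows that chains of order one with strictly positive transition probabilities suffice. As in the original theorem, the number of quantization cells is unrestricted.

*Key words and phrases.* Coupling, Ergodicity, Markov chain, Quantization, Stationary bootstrap, Uniform mixing, Weak convergence.

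## 1 Introduction

A QVLMC chooses a cell from a finite partition of ℝ^d by a Markov rule and then draws an observation inside that cell. The class is due to Bühlmann (1998), whose Theorem 2.1 says that its stationary ergodic members are weakly dense among all stationary processes. That result is the subject of this note.

Approximation of stationary processes by simpler ones is an old topic. See Parthasarathy (1961), Oxtoby (1963) and Kieffer (1974) for periodic and ergodic approximants, Loh (2024) for mixing ones, and Chandgotia & Thorat (2026) for finitely dependent ones on finite alphabets. The standard tool for Markov approximants is the Markov extension of a block distribution, cf. Pivato (2001, section 1.1), which Bühlmann also uses. It produces a chain of high order from the conditional probabilities of the discretized process. This chain then has to be made ergodic while its stationary distribution is kept under control.

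We avoid that route by using two facts.

1. Finitely many words with entries in ℝ^d can be perturbed slightly so that no point occurs twice. A point then determines its successor, and reading each word cyclically defines a permutation T of the points.
2. If T preserves a distribution π, then so does the rule "apply T with probability a, otherwise draw afresh from π". The first fresh draw erases all dependence on the past.

Fact (1) gives the Markov property. Fact (2) gives ergodicity and leaves the stationary distribution unchanged.

Both facts have predecessors. Closing a block into a cycle and choosing a random phase is the classical device of periodic approximation, cf. Parthasarathy (1961). Storing information in insignificant digits is folklore. The rule in (2) is that of the stationary bootstrap of Politis & Romano (1994), who also note that their resampled series is a Markov chain when the data values are distinct. This is the closest earlier idea. We apply it to the distribution of a block, in place of one observed sample, so that no ergodicity or dependence condition on the target is needed.

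Section 2 contains the model, the theorem and a comparison with other arguments, and section 3 concludes. The complete proof is in the Appendix. It uses no result from Bühlmann (1998).

## 2 The QVLMC model and its range

### 2.1 Definition

A quantizer is a measurable map q from ℝ^d onto a finite set 𝒳, with cells I_x = q⁻¹(x). The labels of the cells play no role, and we will use points of ℝ^d as labels.

A stationary variable length Markov chain (VLMC) of finite order is a stationary 𝒳-valued Markov chain of finite order, in which the number of relevant past symbols may depend on the past. In particular, an ordinary stationary first-order chain is a VLMC.

**Definition 2.1** (Bühlmann, 1998). Let (X_t)_{t∈ℤ} be a stationary VLMC of finite order on 𝒳. For each x ∈ 𝒳, let f_x be a Lebesgue density with support contained in I_x. Suppose that, given (X_t)_{t∈ℤ}, the variables Y_t are independent with densities f_{X_t}. Then (Y_t)_{t∈ℤ} is a *stationary QVLMC*. Its order and transition probabilities are those of (X_t).

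The uniform mixing coefficients of a stationary process (Y_t) are

$$
\phi(k)=\sup\big\{|\mathbb P[B\mid A]-\mathbb P[B]|:\ A\in\sigma(Y_t;\,t\le 0),\ \mathbb P[A]>0,\ B\in\sigma(Y_t;\,t\ge k)\big\}.
$$

We write ‖·‖ for the Euclidean norm on ℝ^d and measure distance in (ℝ^d)^{m+1} by max_t ‖y_t − z_t‖.

### 2.2 Weak denseness

**Theorem 2.1** *Let (Z_t)_{t∈ℤ} be any stationary ℝ^d-valued process, d ≥ 1. There are stationary ergodic QVLMCs (Y_t^{(n)})_{t∈ℤ}, n ≥ 2, such that*

$$
(Y^{(n)}_{t_1},\dots,Y^{(n)}_{t_j})\Rightarrow (Z_{t_1},\dots,Z_{t_j})\quad(n\to\infty)\qquad\text{for all } j\in\mathbb N,\ t_1,\dots,t_j\in\mathbb Z. \tag{2.1}
$$

*They can be chosen with the following further properties.*

*(i) The process Y^{(n)} has order one and strictly positive transition probabilities, and φ(k) ≤ (1 − 1/n)^k for all k ≥ 1.*

*(ii) For every m ≥ 0 and every 1-Lipschitz function g: (ℝ^d)^{m+1} → [0,1],*

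$$
\big|\mathbb E\,g(Y^{(n)}_0,\dots,Y^{(n)}_m)-\mathbb E\,g(Z_0,\dots,Z_m)\big|\le \frac{2m+3}{n}.
$$

The first assertion is Bühlmann's theorem in full. Properties (i) and (ii) come out of the same proof. Order one is the least possible in general, because a QVLMC of order zero is i.i.d., and so is every weak limit of such processes.

For d = 1 the cells in our construction are intervals. For d > 1, Definition 2.1 allows general cells, but Bühlmann suggests quantizing each coordinate separately.

**Remark 2.1** The quantizers in Theorem 2.1 can be taken to be products of scalar interval quantizers, provided 2m + 3 in (ii) is replaced by 2m + 4.

### 2.3 Comparison with other arguments

The proof in Bühlmann (1998) passes through three successive approximations and ends with a diagonal argument. It discretizes by means of a Lebesgue decomposition and quantiles, and it perturbs a high-order transition kernel to obtain ergodicity. It then appeals to continuity of stationary probabilities as functions of the kernel.

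The shortest version of that route known to us mixes the discretized block distribution with the uniform distribution before forming the Markov extension. This removes the continuity argument. One still has to form conditional probabilities, derive stationarity from the agreement of overlapping marginals, pass to the chain of blocks, prove it irreducible, and invoke the ergodic theory of finite chains.

Alternatively, one can approximate by a single periodic orbit. The work then lies in finding one word with the right block frequencies. For instance, Fish & Skinner (2024, Lemma 5.1) do this for binary processes with the Krein–Milman theorem and the pointwise ergodic theorem. The resulting approximants are not mixing.

Our proof has none of these steps. It never conditions the target process on its past, and it uses no existence, uniqueness or convergence theorem for invariant distributions. Stationarity of the target is used once, to see that a window at an independent random position has the correct distribution.

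## 3 Conclusions

A permutation with restarts suffices to prove weak denseness of ergodic QVLMCs. The construction also explains why the theorem holds: a fine quantizer can store a whole block in the label of one cell, so that neither high order nor variable length is required. The number of cells may be very large, and we make no claim of parsimony. The statistical benefit of variable length memory with a coarse quantizer is a separate question.

## Appendix

**Proof of Theorem 2.1.** Fix n ≥ 2 and put a = 1 − 1/n. We drop the superscript (n).

*Step 1. The states.* Round (Z_1,…,Z_n) to a sufficiently large and fine finite grid, so that with probability at least 1 − 1/n no Z_i moves by more than 1/(2n). Let 𝒲 be the finite set of words w = (w_1,…,w_n) that result with positive probability. Move each entry of each word by less than 1/(2n), so that all n|𝒲| entries become distinct points of ℝ^d. Keeping the same notation, we obtain a random word W ∈ 𝒲, a function of Z, with

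$$
\mathbb P\Big[\max_{1\le i\le n}\|W_i-Z_i\|>1/n\Big]\le 1/n. \tag{A.1}
$$

Let 𝒳 be the set of all entries. Since they are distinct, we may define

$$
Tw_i=w_{i+1}\quad(\text{with } w_{n+1}=w_1),\qquad \pi(w_i)=\mathbb P[W=w]/n .
$$

Then T is a permutation of 𝒳, and π is a strictly positive probability distribution on 𝒳. Being constant on each cycle, π is preserved by T.

*Step 2. The QVLMC.* Consider the chain that moves from x to Tx with probability a, and otherwise *restarts* with an independent draw from π. Its transition probabilities are

$$
p(x,y)=a\,1_{[y=Tx]}+(1-a)\,\pi(y)>0 .
$$

Both kinds of move preserve π. Let (X_t)_{t∈ℤ} be the stationary first-order chain with kernel p and marginal π.

Choose 0 < r ≤ 1/n smaller than half the minimal distance between points of 𝒳, and put

$$
Y_t=X_t+\varepsilon_t ,
$$

where the ε_t are i.i.d., independent of the chain, and uniform on the ball of radius r about 0. Let q map each point of ℝ^d to the nearest point of 𝒳, breaking ties in a fixed order. The closed ball of radius r about x lies in the cell I_x. Hence (Y_t) is a stationary QVLMC of order one.

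*Step 3. Ergodicity.* Distinguishing whether or not a restart occurs within k ≥ 1 steps gives

$$
p^k(x,y)=a^k\,1_{[y=T^kx]}+(1-a^k)\,\pi(y).
$$

For B ∈ σ(Y_t; t ≥ k), put h(y) = ℙ[B | X_k = y]. By the Markov property and the independence of the noise,

$$
\mathbb P[B\mid X_s,\varepsilon_s;\ s\le 0]=\sum_{y\in\mathcal X} p^k(X_0,y)h(y)=a^k\,h(T^kX_0)+(1-a^k)\,\mathbb P[B].
$$

This differs from ℙ[B] by at most a^k. Thus φ(k) ≤ a^k, which completes (i). In particular, (Y_t) is mixing and therefore ergodic.

*Step 4. Convergence.* Fix m ≥ 0. Let U be uniform on {1,…,n} and independent of Z. Then W_U has distribution π. We may therefore generate (Y_0,…,Y_m) by starting from X_0 = W_U, with restarts and noise independent of (Z,U). Consider three events:

- the event in (A.1), of probability at most 1/n;
- U + m > n, of probability at most m/n;
- a restart in steps 1,…,m, of probability at most m/n.

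If none of them occurs, then for 0 ≤ t ≤ m we have X_t = W_{U+t}, and so ‖Y_t − Z_{U+t}‖ ≤ 2/n. Consequently, for g as in (ii),

$$
\mathbb E\,\big|g(Y_0,\dots,Y_m)-g(Z_U,\dots,Z_{U+m})\big|\le \frac2n+\frac{2m+1}{n}.
$$

Since Z is stationary and independent of U, the vector (Z_U,…,Z_{U+m}) has the distribution of (Z_0,…,Z_m). This proves (ii).

Convergence of the expectations of all bounded Lipschitz functions is equivalent to weak convergence (the portmanteau theorem). Hence (2.1) holds for the times 0,…,m. Every finite set of times has a translate inside such a window, so stationarity gives (2.1) in general. ∎

**Proof of Remark 2.1.** Let 𝒳′ ⊇ 𝒳 be the product of the d coordinate projections of 𝒳. Let T fix the added points, and put π′ = aπ + (1 − a)u, where u is uniform on 𝒳′. Then π′ is strictly positive and preserved by T, so Steps 2 and 3 apply to (𝒳′, T, π′). A nearest point of a product grid can be chosen coordinate by coordinate, which makes q a product of scalar interval quantizers. In Step 4, use an independent coin to take X_0 = W_U with probability a, and otherwise draw X_0 from u. This adds one exceptional event, of probability 1/n. ∎
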